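\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{array,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\cA}{\mathcal A}
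\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}

\title{The Exact Tradeoff between Regret and Tail Risk\\ in Degenerate Network Revenue Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distribution of the hindsight regret $R_T$ in network revenue management with continuous rewards and non-unique fluid prices. The optimal expected regret is known to be $O((\log T)^2)$, and this order was recently shown to be tight for the multi-secretary problem with a support gap. We prove that the regret of any policy is, with high probability, at least an explicit multiple of the logarithmic integral $\int\log(1/\Prob(R_T>y))\dd y/y$ of its own tail. We also construct policies that attain this bound, constant included. This gives the exact frontier between expected regret and polynomial tail bounds. Three consequences follow whenever the multiple is nonzero, as it is in the gapped multi-secretary problem. Every asymptotically optimal policy has a truncated Cauchy tail, so the regret of dynamic programming has variance at least $T^{1/2-o(1)}$. Keeping the $p$-th moment polylogarithmic multiplies the least expected regret by exactly $p$. An exponential tail is possible only at scale $\Theta(T^{1/4})$, against $O(\log T)$ when the fluid price is unique.
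\end{abstract}

\section{Introduction}\label{sec:intro}

In network revenue management, $T$ independent requests arrive one at a time. Each offers a reward for a bundle of resources and must be accepted or rejected on arrival. The multi-secretary problem is the case of one resource and unit demands. The regret $R_T$ of a policy is the best total reward in hindsight minus the reward that the policy collects. It is a nonnegative random variable, and most of the literature studies its mean.

With finitely many reward values, the mean can be kept bounded \citep{AG,BW,VB}. With continuous rewards and a well-behaved fluid dual, its optimal order is $\log T$ \citep{Lueker,Bray}. When the fluid price is not unique, \citet{BKK} and \citet{JMZ} obtain $O((\log T)^2)$, for one resource and for networks respectively. \citet{Zhang} uses Bellman certificates to prove a matching lower bound for a mixture of two separated uniform distributions. Measured by the mean, degeneracy costs one logarithmic factor.

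These results do not say whether the mean describes the regret that a policy incurs. For finitely many reward values it does, since the regret is also bounded with high probability \citep{VB}. We show that with continuous rewards and degeneracy, a small mean and a light tail are competing objectives, and we determine the tradeoff between them.

Our main result is an inequality between the regret and its own distribution. There is an explicit random coefficient $K_T$, the same for all policies, such that every policy satisfies
\begin{equation}\label{eq:intro}
 R_T\ \ge\ (K_T-o(1))\int_{1}^{\sqrt T}\log\frac{\log T}{\Prob(R_T>y)}\,\frac{\dd y}{y}
\end{equation}
with probability tending to one. Theorem~\ref{thm:lower} gives the precise form, in which the integrand and the range are truncated. Theorem~\ref{thm:upper} is the converse: a prescribed tail can be attained at the cost given by \eqref{eq:intro}. The coefficient converges in law to a variable $K$ with finitely many values, each the value of a quadratic program. We call an instance \emph{critical} if $K$ is not identically zero. The two-uniform instance of \citet{Zhang} is critical, and so are networks in which no reward distribution has a gap (Example~\ref{ex:network}).

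Table~\ref{tab:summary} lists the consequences. Inserting Markov's inequality into \eqref{eq:intro} gives a log-squared lower bound for every critical network, and its constant is sharp. An optimal policy therefore cannot improve on Markov's inequality at any polynomial scale below $\sqrt T$. Its tail is $\Prob(R_T>y)=y^{-1+o(1)}$. More generally, every policy with expected regret $O((\log T)^2)$, including those cited above, has a moment that grows polynomially in $T$. If one asks for an exponential tail, the cost of degeneracy is a power of $T$.

\begin{table}[ht]
\centering
\caption{Known and new results for critical instances. Here $0<\tau<1/2$.}
\label{tab:summary}
\small
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}p{0.29\textwidth}>{\raggedright\arraybackslash}p{0.25\textwidth}>{\raggedright\arraybackslash}X}
\toprule
Quantity & Known & New\\
\midrule
Least $\E R_T$ subject to $\Prob(R_T>T^\tau)\le T^{-I(\tau)+o(1)}$
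& For $I=0$: $O((\log T)^2)$, tight for two uniforms
& $\sim\E K\,(\log T)^2\int_0^{1/2}\max\{I(\tau),\tau\}\dd\tau$, Theorem~\ref{thm:frontier}\\[1mm]
Least $\|R_T\|_p$, $p>1$
& --
& $\sim\frac p8\|K\|_p(\log T)^2$, Theorem~\ref{thm:frontier}\\[1mm]
$\Prob(R_T>T^\tau)$ under an optimal policy
& $\le T^{-\tau+o(1)}$ by Markov's inequality
& $=T^{-\tau+o(1)}$, Corollary~\ref{cor:cauchy}\\[1mm]
Least $B$ with $\Prob(R_T>Bx)\le2e^{-x}$ for all $x$
& --
& $\Theta(T^{1/4})$, Theorem~\ref{thm:exp}\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Lower bounds by pathwise certificates}

A Bellman certificate is a subsolution of the recursion for the expected regret. A tail constraint involves the loss already incurred and the prophet's choice over the whole horizon, so we work on sample paths instead.

The mechanism is easiest to see with a support gap. Suppose that few high values arrive early, so that the prophet accepts some low values. The online policy must do the same. If a late surge of high values then finds too little capacity, the policy loses the width of the gap on each one that it turns away. With $s$ periods left, this loss has size roughly $\sqrt s$. To hold its probability to $e^{-h}$, the policy must carry a safety stock of $\sqrt{2sh}$ times the one-period standard deviation. On typical paths no surge comes, and the stock is spent late on values inferior to those rejected earlier. This costs a multiple of $h$ at every scale of $s$, and \eqref{eq:intro} is the sum over scales.

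The proof has two corresponding steps. A first-moment argument shows that a policy with a given tail holds the required stock at almost all scales. A small time-dependent perturbation of the fluid price then certifies the cost of holding it. The sharp constant is the constant in Hardy's inequality.

\subsection{Additional related literature}

Our starting point is the observation of \citet{Zhang} that the second logarithm is generated on the scale $\sqrt{s\log s}$, by a convex residual that is flat across the gap and curved at its edges. The function $\Delta$ below is the network version of that residual. The first phase of our policy is a variant of the thresholding of \citet{BW}, the conservativeness principle of \citet{BKK}, and the boundary attraction of \citet{JMZ}. The second phase, which is needed for the exact constant, optimizes the direction of the safety stock. The Lagrangian accounting is standard in bid-price analysis \citep{TvR}. \citet{LiYe} raise the question of guarantees beyond the expectation for online linear programs. \citet{ZhangB} shows that random consumption can make the \emph{mean} regret polynomial under degeneracy; here consumption is fixed given the type.

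The closest phenomena occur in bandit learning. \citet{FG} prove that algorithms attaining the Lai--Robbins bound have truncated Cauchy regret tails, and that lighter polynomial tails raise the expected regret proportionally. \citet{SZZ} characterize tradeoffs between expectation and tail risk for bandits. Those papers suggest the questions asked here. Their lower bounds come from confusing two unknown environments, whereas our distribution is known and fixed. In mean estimation, \citet{DLLO} separate guarantees for one confidence level from guarantees for all levels at once; Theorem~\ref{thm:exp} concerns guarantees of the second kind.

\subsection{Organization}

Section~\ref{sec:model} gives the model and the coefficient $K$. Section~\ref{sec:framework} develops the pathwise certificate. Sections~\ref{sec:lower} and~\ref{sec:upper} prove \eqref{eq:intro} and its converse. Section~\ref{sec:tails} derives the results in Table~\ref{tab:summary}. Appendix~\ref{app:standard} states the standard estimates (E1)--(E5) that we use, and Appendix~\ref{app:unique} treats a unique fluid price.

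\section{Model setup}\label{sec:model}

There are $m$ resources with initial capacity $Tb$, where $b\in(0,\infty)^m$. Periods are numbered backward, $s=T,\dots,1$. Request $s$ has a type $j_s\in\{1,\dots,n\}$, equal to $j$ with probability $\pi_j>0$, and a rank $U_s$ uniform on $(0,1)$. All these variables are independent. The request consumes $a_s=A_{j_s}\in\R_+^m$ and pays $V_s=Q_{j_s}(U_s)\ge0$.

\begin{assumption}
Each $Q_j$ is either constant, or continuously differentiable on $[0,1]$ with $Q_j'<0$.
\end{assumption}

Thus each type has a fixed reward or a continuous positive density on an interval. This is the model of \citet{JMZ} with continuous densities. A policy knows the instance, may randomize, and chooses $x_s\in\{0,1\}$ after seeing $(j_s,U_s)$, subject to $\sum_sa_sx_s\le Tb$. For a fixed-reward type, $U_s$ is merely a random seed. Let $\ALG=\sum_sV_sx_s$, let $\OPT$ be the largest reward of any feasible $x\in\{0,1\}^T$, and put
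\[
 R_T:=\OPT-\ALG .
\]
Let $\cF_s$ be generated by the policy's randomization and requests $T,\dots,s+1$. Asymptotic statements concern a fixed instance and a sequence of policies indexed by $T$. The constants $c,C>0$ may change from line to line. They depend only on the instance and on parameters that have been fixed.

\subsection{Fluid prices and adjustments}

Fix a maximizer $q\in[0,1]^n$ of $\sum_j\pi_j\int_0^{q_j}Q_j$ subject to $\bar b:=\sum_j\pi_jq_jA_j\le b$. Define
\[
 \theta_j:=Q_j(q_j),\qquad x_s^*:=\1\{U_s\le q_{j_s}\},\qquad
 \xi_s:=a_sx_s^*-\bar b,\qquad S_s:=\sum_{t\le s}\xi_t .
\]
The future noise $S_s$ is independent of $\cF_s$. Let $\Sigma$ be the covariance matrix of $\xi_s$, which may be singular, and write $\|w\|_\Sigma^2=w^\top\Sigma w$.

The dual objective is
\[
 \phi(\lambda):=b\cdot\lambda+\E(V-a\cdot\lambda)_+
 =\E[Vx^*]+(b-\bar b)\cdot\lambda+\Delta(\lambda),
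\]
where $\Delta(\lambda):=\E[(V-a\cdot\lambda)_+-x^*(V-a\cdot\lambda)]\ge0$. Its set $\Lambda$ of minimizers over $\lambda\ge0$ is nonempty and compact. By strong duality, $\Lambda$ consists of the $\lambda\ge0$ with $(b-\bar b)\cdot\lambda=\Delta(\lambda)=0$.

A policy can depart from the fluid solution through the following set $\cK$ of \emph{adjustments}. Adjustment $k$ has a direction $g_k$, a reward rate $\gamma_k$ and a curvature $\omega_k$.
\begin{center}
\begin{tabular}{llccc}
\toprule
Adjustment & Present if & $g_k$ & $\gamma_k$ & $\omega_k$\\
\midrule
accept more of type $j$ & $q_j<1$ & $A_j$ & $\theta_j$ & $|Q_j'(q_j)|/\pi_j$\\
accept less of type $j$ & $q_j>0$ & $-A_j$ & $-\theta_j$ & $|Q_j'(q_j)|/\pi_j$\\
discard more of resource $i$ & always & $\mathbf e_i$ & $0$ & $0$\\
discard less of resource $i$ & $\bar b_i<b_i$ & $-\mathbf e_i$ & $0$ & $0$\\
\bottomrule
\end{tabular}
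\end{center}
Splitting the expectation that defines $\Delta$ by type and by the value of $x^*$ gives
\begin{equation}\label{eq:Delta}
 \Delta(\lambda)=\sum_k\varphi_k\bigl((\gamma_k-g_k\cdot\lambda)_+\bigr).
\end{equation}
The sum is over the first two rows, with $\varphi_k(t)=\pi_j\int_{q_j}^1(t+Q_j-\theta_j)_+$ and $\varphi_k(t)=\pi_j\int_0^{q_j}(t+\theta_j-Q_j)_+$ respectively. Each $\varphi_k$ is increasing on $[0,\infty)$ and vanishes at zero. It is linear if $\omega_k=0$, and otherwise $\varphi_k(t)\sim t^2/(2\omega_k)$ as $t\downarrow0$. Hence $\Lambda$ is the polytope
\[
 \Lambda=\{\lambda\in\R^m:\ g_k\cdot\lambda\ge\gamma_k\text{ for all }k\in\cK\}.
\]
Let $\cV$ be its vertex set, and let $\cK(\lambda)$ be the set of adjustments that are tight at $\lambda$. For $u\in\R_+^{\cK}$ write $Gu:=\sum_ku_kg_k$ and $\cC(u):=\frac12\sum_k\omega_ku_k^2$.

\subsection{The coefficient}

For $d\in\R^m$, let $\lambda(d)$ be the average of the vertices that minimize $v\cdot d$. It lies in the relative interior of the minimizing face, and so determines that face. Let $\Xi\sim N(0,\Sigma)$, and let $\Lambda^\circ$ be the finite set of values that $\lambda(\Xi)$ takes with positive probability. If $\Sigma$ is nonsingular, then $\Lambda^\circ=\cV$. For $\lambda\in\Lambda^\circ$ put
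\[
 \cV_\lambda:=\{v\in\cV:\|v-\lambda\|_\Sigma>0\},\qquad
 w_v:=\frac{v-\lambda}{\|v-\lambda\|_\Sigma}\quad(v\in\cV_\lambda).
\]
The event $(v-\lambda)\cdot\Xi=0$ has probability zero for $v\in\cV_\lambda$ and probability one for the other vertices. Thus the face of $\lambda$ has vertex set $\cV\setminus\cV_\lambda$, which is a class of the equivalence relation $\|v-v'\|_\Sigma=0$. Distinct points of $\Lambda^\circ$ therefore have disjoint faces, and for $d\in\range\Sigma$,
\begin{equation}\label{eq:cone}
 \lambda(d)=\lambda\quad\Longleftrightarrow\quad w_v\cdot d>0\text{ for all }v\in\cV_\lambda .
\end{equation}

The cost of a safety stock of one standard deviation in every direction $w_v$ is
\begin{equation}\label{eq:kappa}
 \kappa(\lambda):=\min\bigl\{\cC(u):\ u\ge0,\ \supp u\subseteq\cK(\lambda),\ w_v\cdot Gu\ge1\text{ for all }v\in\cV_\lambda\bigr\}.
\end{equation}
For $k\in\cK(\lambda)$ we have $g_k\cdot w_v\ge0$. For each $v\in\cV_\lambda$ this inequality is strict for some $k$, because $v$ is outside the face of $\lambda$. So the program is feasible, and we fix a minimizer $u^\lambda$. Its value is positive exactly when some $w_v$ is orthogonal to every tight $g_k$ with $\omega_k=0$. Set $\kappa=0$ outside $\Lambda^\circ$, and define
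\[
 \lambda_T:=\lambda(-S_T),\qquad K_T:=\kappa(\lambda_T),\qquad K:=\kappa(\lambda(\Xi)).
\]
By \eqref{eq:cone} and the central limit theorem, $K_T$ converges in law to $K$.

The instance is \emph{critical} if $\E K>0$. This holds, for example, if all rewards are continuous, $\Sigma$ is nonsingular, and $\Lambda$ has at least two vertices, one of them with all coordinates positive.

\begin{example}[Support gap]
Take the multi-secretary problem with two separated support intervals, and let $b$ be the mass of the upper one. Then $\Lambda$ is the closed gap and $\Sigma=b(1-b)$. If $f_-$ and $f_+$ are the values of the density at the two edges of the gap, then $K$ equals $b(1-b)/(2f_-)$ or $b(1-b)/(2f_+)$, each with probability $1/2$.
\end{example}

\begin{example}[Two flight legs]\label{ex:network}
Let $b=(1/2,1/2)$ and take three equally likely types. Two use one leg each and pay a uniform reward on $[2,3]$. The third uses both legs and pays a uniform reward on $[2,4]$. Then $q=(1,1,1/2)$, and $\Lambda$ is the segment from $(1,2)$ to $(2,1)$. Since $\|(1,-1)\|_\Sigma^2=2/3$ and the one-leg types have curvature $3$, we get $K\equiv1$.
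\end{example}

\section{Common pathwise framework}\label{sec:framework}

The results of this section hold for every policy.

\subsection{Lagrangian loss}

Let $c_s$ be the capacity left when $s$ periods remain, and let $d_s:=c_s-sb$. For $\lambda\ge0$ define
\[
 D(\lambda):=Tb\cdot\lambda+\sum_s(V_s-a_s\cdot\lambda)_+,\qquad
 \ell_s(\lambda):=(V_s-a_s\cdot\lambda)_+-x_s(V_s-a_s\cdot\lambda)\ge0 .
\]
Weak duality gives $\OPT\le D(\lambda)$, so
\begin{equation}\label{eq:L}
 R_T\le L(\lambda):=D(\lambda)-\ALG=\sum_s\ell_s(\lambda)+\lambda\cdot c_0 .
\end{equation}
For $\lambda\in\Lambda$ we have $\ell_s(\lambda)=(x_s^*-x_s)(V_s-a_s\cdot\lambda)$. Every $w$ in the span of $\Lambda$ is orthogonal to $b-\bar b$, and therefore satisfies
\begin{equation}\label{eq:balance}
 w\cdot\Bigl(c_0+\sum_{t\le s}a_t(x_t-x_t^*)\Bigr)=w\cdot(d_s-S_s).
\end{equation}

\begin{lemma}[Shortfalls]\label{lem:short}
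For all $\lambda,v\in\Lambda$ and all $s$, we have $L(\lambda)\ge(v-\lambda)\cdot(S_s-d_s)$. Moreover, $\lambda_T$ minimizes $D$ over $\Lambda$.
\end{lemma}

\begin{proof}
Put $L_s(\lambda)=\sum_{t\le s}\ell_t(\lambda)+\lambda\cdot c_0$, so that $0\le L_s\le L$. By \eqref{eq:balance}, $L_s(v)-L_s(\lambda)=(v-\lambda)\cdot(d_s-S_s)$. This proves the first claim. For $s=T$ it reads $D(v)-D(\lambda)=-(v-\lambda)\cdot S_T$, which proves the second.
\end{proof}

\subsection{The prophet's price}

The next two lemmas show that $L(\lambda_T)$ is close to the regret, and that $\lambda_T$ is usually decided early.

\begin{lemma}[Duality gap]\label{lem:gap}
The variable $\Gamma:=L(\lambda_T)-R_T$ satisfies $\Prob(\Gamma>z)\le Ce^{-cz}$ for all $z\ge0$.
\end{lemma}

\begin{proof}
Let $\bar V$ bound the rewards, and let $\hat\lambda$ minimize $D$ over $\R_+^m$. A basic solution of the hindsight linear program has at most $m$ fractional coordinates, so $\Gamma\le D(\lambda_T)-D(\hat\lambda)+m\bar V$. Since $D(\hat\lambda)\le D(0)$, we have $b\cdot\hat\lambda\le\bar V$.

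On the compact set $\{\lambda\ge0:b\cdot\lambda\le\bar V\}$, the identity $\phi-\min\phi=(b-\bar b)\cdot\lambda+\Delta$ and \eqref{eq:Delta} give $(\gamma_k-g_k\cdot\lambda)_+^2\le C(\phi(\lambda)-\min\phi)$ for every $k$. By the error bound of \citet{Hoffman}, the distance to $\Lambda$ is at most a constant times the largest constraint violation. Hence $\phi(\hat\lambda)-\min\phi\ge cr^2$, where $r=\dist(\hat\lambda,\Lambda)$.

By (E4), with probability at least $1-2ne^{-2z}$, the number of type-$j$ requests with reward above $y$ is within $\sqrt{Tz}$ of its mean for all $j$ and $y$. On this event $D-T\phi$ is $C\sqrt{Tz}$-Lipschitz. Comparing $\hat\lambda$ with its projection on $\Lambda$ gives $D(\lambda_T)-D(\hat\lambda)\le C\sqrt{Tz}\,r-cTr^2\le Cz$.
\end{proof}

Let $W_s:=S_s-S_T$, which is $\cF_s$-measurable. For $\lambda\in\Lambda^\circ$ define
\[
 \cA_\lambda(s,t):=\{w_v\cdot W_s\ge t\text{ for all }v\in\cV_\lambda\}.
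\]

\begin{lemma}[Early selection]\label{lem:early}
Let $s\le T/2$ and $t\ge1$.
\begin{enumerate}[label=(\alph*)]
\item On $\cA_\lambda(s,t)$ we have $\lambda(W_s)=\lambda$. If also $|S_s|\le ct$, then $\lambda_T=\lambda$.
\item The union of the events $\cA_\lambda(s,t)$, $\lambda\in\Lambda^\circ$, has probability at least $1-Ct/\sqrt T$.
\item For fixed $t_0>0$, the probability of $\cA_\lambda(s,t_0\sqrt T)$ is bounded away from zero for large $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (c) follow from \eqref{eq:cone}, the identity $-S_T=W_s-S_s$, and the central limit theorem. For (b), let $C'$ be the diameter of $\Lambda$ in $\|\cdot\|_\Sigma$. By the Berry--Esseen theorem, except with probability $Ct/\sqrt T$, all inequivalent vertices $v,v'$ satisfy $|(v-v')\cdot W_s|>C't$. Then the minimizing vertices form one class, and $\lambda(\cdot)$ is constant near $W_s$ in $\range\Sigma$. Thus $\lambda=\lambda(W_s)$ belongs to $\Lambda^\circ$, and $\cA_\lambda(s,t)$ holds.
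\end{proof}

\subsection{Pathwise certificate}

\begin{proposition}[Certificate]\label{prop:cert}
For each $\lambda\in\Lambda^\circ$ there are numbers $\mu_v\ge0$, $v\in\cV_\lambda$, with $\sum_v\mu_v=2\kappa(\lambda)$ and the following property. Let $\nu_1,\dots,\nu_T\ge0$ be deterministic and put $\alpha_t=\sum_{s\ge t}\nu_s$. Suppose that $\alpha_1\to0$ and $\sum_t\alpha_t^2\le M$, where $M\to\infty$. Then
\[
 L(\lambda)\ \ge\ \sum_v\mu_v\sum_s\nu_s\,w_v\cdot(d_s-S_s)-\kappa(\lambda)M-o_\Prob(M).
\]
\end{proposition}

\begin{proof}
Let $\mu_v$ be optimal multipliers for \eqref{eq:kappa}, and put $\bar w=\sum_v\mu_vw_v$. For $k\in\cK(\lambda)$, the optimality conditions give $\omega_ku_k^\lambda\ge g_k\cdot\bar w$, with equality if $u_k^\lambda>0$. Since $g_k\cdot\bar w\ge0$, equality holds in all cases. Complementary slackness now gives $\sum_v\mu_v=\bar w\cdot Gu^\lambda=2\kappa(\lambda)$. Also $\bar w_i=0$ whenever $\lambda_i=0$. So, as $\alpha\downarrow0$, we have $\lambda-\alpha\bar w\ge0$, and \eqref{eq:Delta} gives
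\[
 \Delta(\lambda-\alpha\bar w)=(\kappa(\lambda)+o(1))\alpha^2 .
\]

Put $y_t=V_t-a_t\cdot(\lambda-\alpha_t\bar w)$ and $\delta_t=(y_t)_+-x_t^*y_t$. Then
\[
 \delta_t\ge(x_t-x_t^*)y_t=-\ell_t(\lambda)+\alpha_t\,\bar w\cdot a_t(x_t-x_t^*).
\]
Sum over $t$, add $\lambda\cdot c_0\ge\alpha_1\bar w\cdot c_0$, and apply \eqref{eq:balance}. The result is
\[
 L(\lambda)+\sum_t\delta_t\ge\sum_s\nu_s\,\bar w\cdot(d_s-S_s).
\]
The $\delta_t$ are independent, nonnegative and bounded, with means $\Delta(\lambda-\alpha_t\bar w)$. Their sum has mean at most $(\kappa(\lambda)+o(1))M$ and variance $O(M)$. Chebyshev's inequality completes the proof.
\end{proof}

\section{The logarithmic integral of the tail}\label{sec:lower}

Throughout this section, fix $\eps\in(0,1/4)$ and a sequence of policies, and define
\begin{equation}\label{eq:H}
 H_T(y):=\min\Bigl\{\log\frac{\log T}{\Prob(R_T>y)},\ T^{\eps/2}\Bigr\}.
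\end{equation}
This function is deterministic and nondecreasing. For large $T$ it is at least $\log\log T$.

\subsection{Candidate certificate}

Let $\cJ$ be the set of integers in $[T^{2\eps},T^{1-2\eps}]$. For $s\in\cJ$ put
\[
 h_s:=H_T(\sqrt s),\qquad \sigma_s:=\sqrt{2sh_s},\qquad \nu_s:=\frac{\sigma_s}{4s^2},
\]
and put $\nu_s=0$ elsewhere. By monotonicity,
\begin{equation}\label{eq:M}
 M:=\sum_{s\in\cJ}\nu_s\sigma_s=\sum_{s\in\cJ}\frac{h_s}{2s}
 =\int_{T^\eps}^{T^{1/2-\eps}}H_T(y)\frac{\dd y}y+o(1).
\end{equation}
In particular $\log T=o(M)$ and $M=o(T^\eps)$. We have $\alpha_1=O(T^{-3\eps/4})$, and Hardy's inequality (E5) gives $\sum_t\alpha_t^2\le4\sum_s(s\nu_s)^2=M$. So Proposition~\ref{prop:cert} applies.

Write $\cA_\lambda:=\cA_\lambda(\max\cJ,T^{(1-\eps)/2})$. Lemma~\ref{lem:early} and (E1) give
\begin{equation}\label{eq:early}
 \Prob\Bigl(\bigcup_{\lambda\in\Lambda^\circ}\cA_\lambda\Bigr)\to1,\qquad
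 \Prob(\cA_\lambda,\ \lambda_T\ne\lambda)\le Ce^{-cT^\eps}.
\end{equation}

\subsection{Safety-stock estimate}

\begin{lemma}[The stock is rarely missing]\label{lem:stock}
Fix $\lambda\in\Lambda^\circ$, $v\in\cV_\lambda$ and $\eta\in(0,1/6)$. For $s\in\cJ$ let $\cB_s:=\cA_\lambda\cap\{w_v\cdot d_s<(1-3\eta)\sigma_s\}$. Then
\[
 \Prob\Bigl(L(\lambda)\le T^\eps\ \text{ and }\ \sum_{s\in\cJ}\frac{h_s}s\1_{\cB_s}>\log T\Bigr)\to0 .
\]
\end{lemma}

\begin{proof}
Write $s'=\lfloor\eta s\rfloor$ and define the surge event
\[
 \cE_s:=\cB_s\cap\{w_v\cdot(S_s-S_{s'})\ge(1-2\eta)\sigma_s\}\in\cF_{s'} .
\]
Uniformly on $\cJ$ we have $h_s\to\infty$ and $h_s/s\to0$. Since $(1-2\eta)^2/(1-\eta)<1-\eta$, estimate (E3) gives, for large $T$,
\begin{equation}\label{eq:surge}
 \Prob(\cE_s\mid\cF_s)\ge e^{-(1-\eta)h_s}\1_{\cB_s}.
\end{equation}
For nonempty $\cJ'\subseteq\cJ$, write $\cE(\cJ')=\bigcup_{s\in\cJ'}\cE_s$.

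\emph{Step 1: a surge causes a loss.} On $\cE_s\cap\{w_v\cdot S_{s'}\ge-\eta\sigma_s/2\}$, Lemma~\ref{lem:short} gives
\[
 L(\lambda)\ge\|v-\lambda\|_\Sigma\,\eta\sigma_s/2>2\sqrt s .
\]
The second event is independent of $\cF_{s'}$. By Chebyshev's inequality it has probability $1-o(1)$, uniformly in $s$. The event that $s$ is the largest index in $\cJ'$ for which $\cE_s$ occurs belongs to $\cF_{s'}$. Partitioning by this index gives, uniformly in $\cJ'$,
\begin{equation}\label{eq:surge-loss}
 \Prob\bigl(\cE(\cJ'),\ L(\lambda)>2\sqrt{\min\cJ'}\bigr)\ge(1-o(1))\Prob(\cE(\cJ')).
\end{equation}

\emph{Step 2: surges are rare.} Let $\cJ_r=\{s\in\cJ:r\le h_s<r+1\}$ for integer $r$, and suppose that it is nonempty with least element $s$. By \eqref{eq:H}, $\Prob(R_T>\sqrt s)\le e^{-r}\log T$ and $r\le T^{\eps/2}$. Thus \eqref{eq:surge-loss}, Lemma~\ref{lem:gap} and \eqref{eq:early} give
\begin{equation}\label{eq:surge-rare}
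 \Prob(\cE(\cJ_r))\le2\bigl[\Prob(R_T>\sqrt s)+\Prob(\Gamma>T^\eps)+\Prob(\cA_\lambda,\lambda_T\ne\lambda)\bigr]
 \le4e^{-r}\log T .
\end{equation}

\emph{Step 3: counting.} Let $\cO_s\in\cF_s$ be the event that no $\cE_t$ with $t\in\cJ$ and $t'\ge s$ occurs. If $\cE_s\cap\cO_s$ and $\cE_t$ both occur, then $s>\eta t$. Taking the largest $t\in\cJ_r$ for which $\cE_t$ occurs, we get
\[
 \sum_{s\in\cJ_r}s^{-1}\1_{\cE_s\cap\cO_s}\le\eta^{-1}\1_{\cE(\cJ_r)} .
\]
Take expectations and use \eqref{eq:surge} and \eqref{eq:surge-rare}. This gives $\sum_{s\in\cJ_r}s^{-1}\Prob(\cB_s\cap\cO_s)\le Ce^{-\eta r}\log T$. Since $\cO_s$ contains the complement of $\cE(\cJ)$,
\[
 \sum_{s\in\cJ}\frac{h_s}s\Prob\bigl(\cB_s\setminus\cE(\cJ)\bigr)
 \le C\log T\sum_{r\ge\log\log T-1}(r+1)e^{-\eta r}=o(\log T).
\]
Markov's inequality now handles the complement of $\cE(\cJ)$. By \eqref{eq:surge-loss} with $\cJ'=\cJ$, the event $\cE(\cJ)\cap\{L(\lambda)\le T^\eps\}$ has probability $o(1)$.
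\end{proof}

\subsection{The lower bound}

\begin{theorem}[Logarithmic-integral bound]\label{thm:lower}
Fix $\eps\in(0,1/4)$ and any sequence of policies, and define $H_T$ by \eqref{eq:H}. With probability tending to one,
\[
 R_T\ \ge\ (K_T-\eps)\int_{T^\eps}^{T^{1/2-\eps}}H_T(y)\,\frac{\dd y}y .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:M}, \eqref{eq:early} and Lemma~\ref{lem:gap}, it suffices to show, for each $\lambda\in\Lambda^\circ$ and each small $\eta$, that
\[
 L(\lambda)\ge(1-6\eta)\kappa(\lambda)M-o_\Prob(M)\qquad\text{on }\cA_\lambda .
\]
This is clear when $L(\lambda)>T^\eps$. On $\cA_\lambda\cap\{L(\lambda)\le T^\eps\}$, fix $v\in\cV_\lambda$. Lemma~\ref{lem:short} gives $w_v\cdot(d_s-S_s)\ge-C\sqrt s$ for $s\in\cJ$. Using this on $\cB_s$, and the definition of $\cB_s$ otherwise, we obtain
\[
 w_v\cdot(d_s-S_s)\ge(1-3\eta)\sigma_s(1-\1_{\cB_s})-C(|S_s|+\sqrt s).
\]
Moreover,
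\[
 \E\sum_s\nu_s(|S_s|+\sqrt s)\le C\sum_{s\in\cJ}\frac{\sqrt{h_s}}s=o(M).
\]
Lemma~\ref{lem:stock} and $\log T=o(M)$ therefore give $\sum_s\nu_sw_v\cdot(d_s-S_s)\ge(1-3\eta)M-o_\Prob(M)$. Proposition~\ref{prop:cert} yields $L(\lambda)\ge2\kappa(\lambda)(1-3\eta)M-\kappa(\lambda)M-o_\Prob(M)$, as required.
\end{proof}

\section{A matching policy}\label{sec:upper}

The policy has two phases. The first keeps a generous reserve in each adjustment until the prophet's price can be identified. The second keeps the cheapest stock that protects this price.

\subsection{Plans and their cost}

For small $u\in\R_+^{\cK}$, \emph{rule $u$} proposes to accept a type-$j$ request when
\[
 U_s\le q_j+(u_{j+}-u_{j-})/\pi_j .
\]
Here $j+$ and $j-$ are the two adjustments of type $j$, and an absent adjustment counts as zero. Let $\tilde x_s$ be the proposal. The policy accepts whenever $\tilde x_s=1$ and the request fits.

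Given times $T=s_0>\dots>s_N>s_{N+1}=0$, epoch $i$ consists of the periods $s_{i+1}<s\le s_i$. At its start the policy chooses a \emph{plan} $P_i\in\R_+^{\cK}$, and it applies rule $P_i/(s_i-s_{i+1})$ throughout the epoch. We always take $P_N=0$. An adjustment is \emph{used} if it is in the support of a plan. Define the martingale differences and the planning balance by
\[
 \zeta_s:=a_s\tilde x_s-\E[a_s\tilde x_s\mid\cF_s],\qquad
 X_0:=0,\qquad X_{i+1}:=X_i-GP_i-Z_i,
\]
where $Z_i$ is the sum of $\zeta_s$ over epoch $i$.

Let $u'$ be the part of $u$ on the discarding adjustments. Then $Gu+\zeta_s=\xi_s+a_s(\tilde x_s-x_s^*)+Gu'$. Summing over past periods gives
\begin{equation}\label{eq:WX}
 W_{s_i}=X_i+G\widehat P_i,
\end{equation}
where $\widehat P_i\ge0$ is supported on the adjustments used before epoch $i$. Finally, put
\[
 \tilde\ell_s:=|V_s-\theta_{j_s}|\,|\tilde x_s-x_s^*|,\qquad \Pi:=\sum_s\E[\tilde\ell_s\mid\cF_s].
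\]

\begin{lemma}[Accounting]\label{lem:account}
Under rule $u$, the quantity $\E[\tilde\ell_s\mid\cF_s]$ is at most $C|u|^2$, and at most $\cC(u)+o(|u|^2)$ as $u\to0$. On any path on which all used adjustments are tight at a common $\lambda\in\Lambda$,
\[
 R_T\le\sum_s\tilde\ell_s+C(1+|X_{N+1}|).
\]
\end{lemma}

\begin{proof}
The first claim follows by expanding $Q_j$ at $q_j$ and using $(u_{j+}-u_{j-})^2\le u_{j+}^2+u_{j-}^2$.

For the second, the planned discard $o_s=b-\bar b+Gu'$ is nonnegative for small $u$, and $\lambda\cdot o_s=0$. The proposals leave the possibly negative capacity
\[
 \tilde c:=Tb-\sum_sa_s\tilde x_s=X_{N+1}+\sum_so_s .
\]
If $\tilde x_s\ne x_s^*$, then $a_s\cdot\lambda=\theta_{j_s}$. So the identity in \eqref{eq:L}, applied to the proposals, gives
\[
 \OPT-\sum_sV_s\tilde x_s\le\sum_s\tilde\ell_s+\lambda\cdot X_{N+1}.
\]
A proposal that does not fit uses some resource for which the cumulative proposals, this one included, exceed capacity. Since $\tilde c\ge X_{N+1}$ and there are finitely many types, at most $C(1+|X_{N+1}|)$ proposals do not fit.
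\end{proof}

\subsection{The reserve rule}

We need a piecewise linear selection of solutions of a linear program. Such selections go back to \citet{WW}.

\begin{lemma}[Selection]\label{lem:select}
There is a Lipschitz map $Y:\R^m\to\R_+^{\cK}$ with $GY(d)=d$ and the following properties.
\begin{enumerate}[label=(\alph*)]
\item A point $\lambda\in\Lambda$ minimizes $\lambda\cdot d$ if and only if $\supp Y(d)\subseteq\cK(\lambda)$.
\item If $y\ge0$ and $\supp y\subseteq\supp Y(d)$, then $Y(Gy)=y$. In particular, $Y(0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y(d)$ minimize $(-\gamma\cdot y,y_1,y_2,\dots)$ lexicographically over $\{y\ge0:Gy=d\}$. The first minimization is the linear program dual to $\min_\Lambda\lambda\cdot d$. So $Y(d)$ exists, and (a) is complementary slackness. If (b) failed, then $Y(d)+t(Y(Gy)-y)$ would be feasible and lexicographically smaller for small $t>0$. By (b), $Y$ agrees with a linear map on the closed cone generated by $\{g_k:k\in\supp Y(d)\}$. Finitely many such cones cover $\R^m$, so $Y$ is Lipschitz.
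\end{proof}

Fix reserve levels $\sigma_0,\dots,\sigma_N$, now indexed by epochs. Assume that the ratios $\sigma_{i+1}/\sigma_i$ and $s_{i+1}/s_i$, $i<N$, lie in a fixed compact subset of $(0,1)$, and that $\max_i\sigma_i/s_i\to0$. Call epoch $i$ \emph{wild} if $|Z_i|>C_0\sigma_i$. By (E1), we can choose $C_0$ so that this has conditional probability at most $Ce^{-\sigma_i^2/s_i}$. After a wild epoch the policy \emph{halts}, meaning that all later plans are zero.

For a large constant $C_1$, the \emph{reserve rule} is the coordinatewise plan
\[
 P_i=\bigl(Y(X_i)-C_1\sigma_i\1\bigr)_+ .
\]

\begin{lemma}[Consistency]\label{lem:reserve}
Suppose that all epochs before $i\le N$ followed the reserve rule and none was wild. If $C_1$ is large enough, then:
\begin{enumerate}[label=(\alph*)]
\item $|X_i|\le C\sigma_i$;
\item $Y_k(X_i)>C_1\sigma_i$ for every adjustment $k$ used before epoch $i$;
\item $Y(W_{s_i})=Y(X_i)+\widehat P_i$, and $\lambda(W_{s_i})=\lambda(X_i)$.
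\end{enumerate}
\end{lemma}

\begin{proof}
The case $i=0$ is trivial. For $i\ge1$, let $y$ be the coordinatewise minimum of $Y(X_{i-1})$ and $C_1\sigma_{i-1}\1$. Then $X_i=Gy-Z_{i-1}$, which proves (a). Since $Y(Gy)=y$ and $Y$ is Lipschitz,
\[
 |Y(X_i)-y|\le C'\sigma_{i-1},
\]
with $C'$ independent of $C_1$. By induction, every adjustment used so far has $y_k=C_1\sigma_{i-1}$. Choosing $C_1$ with $(C_1-C')\sigma_{i-1}>C_1\sigma_i$ for all $i$ proves (b). By (b), $\supp\widehat P_i\subseteq\supp Y(X_i)$. So (c) follows from \eqref{eq:WX} and Lemma~\ref{lem:select}.
\end{proof}

By (b), all adjustments used by the reserve rule through epoch $i$ lie in $\supp Y(X_i)$. They are therefore tight at $\lambda(X_i)$, as Lemma~\ref{lem:account} requires.

We record two bounds for any policy that keeps $|X_i|+|P_i|\le C\sigma_i$ until it halts, as the reserve rule does. Its rules tend to zero uniformly, and epoch $i$ adds at most $C\sigma_i^2/s_i$ to $\Pi$. If it has not halted before epoch $i$, then summing the geometrically decreasing plans gives
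\begin{equation}\label{eq:terminal}
 |X_{N+1}|\le C\sigma_i+\Bigl|\sum_{s\le s_i}\zeta_s\Bigr| .
\end{equation}

\subsection{Candidate policy}

The target tail is described by a continuous nondecreasing function $\psi:[0,1/2]\to(0,\infty)$ and a level $h=h(T)\to\infty$ with $h=T^{o(1)}$. Put
\begin{equation}\label{eq:MT}
 M_T:=h\log T\int_0^{1/2}\psi(\tau)\dd\tau .
\end{equation}
Fix $\eta\in(0,1/6)$, write $\rho=1-\eta$, and let $N$ be the last index with $\lfloor\rho^NT\rfloor\ge M_T$. For $i\le N$ set
\[
 s_i:=\lfloor\rho^iT\rfloor,\qquad
 h_i:=h\,\psi\Bigl(\frac{\log s_i}{2\log T}\Bigr),\qquad
 \sigma_i:=(1+3\eta)\sqrt{2s_ih_i}.
\]
Then $N=O(\log T)$ and $s_N\le CM_T$. Uniformly in $i$, we have $\sigma_{i+1}/\sigma_i\to\sqrt\rho$ and $\sigma_i/s_i\to0$. Fix an integer $n_0$ with $\sqrt\rho\,(1-\rho^{n_0/2})>\rho$.

For $\lambda\in\Lambda^\circ$, let $z_\lambda:=Gu^\lambda$, so that $w_v\cdot z_\lambda\ge1$. Define
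\[
 \cL_\lambda:=\{d:(v-\lambda)\cdot d=0\ \ \forall v\in\cV\setminus\cV_\lambda\},\qquad
 \cN_\lambda:=\{d\in\cL_\lambda:w_v\cdot d\ge0\ \ \forall v\in\cV_\lambda\}.
\]
The subspace $\cL_\lambda$ contains $\range\Sigma$ and every $g_k$ with $k\in\cK(\lambda)$. If $d\in\cN_\lambda$, then $\lambda$ minimizes the inner product with $d$ over $\Lambda$, so $\supp Y(d)\subseteq\cK(\lambda)$. In the epochs $i<N$ the policy acts as follows.

\begin{enumerate}[leftmargin=2em]
\item Follow the reserve rule until an epoch starts at which $\lambda:=\lambda(X_i)$ is in $\Lambda^\circ$ and $X_i-\sigma_{i+1}z_\lambda\in\cN_\lambda$. Then \emph{lock} this $\lambda$ permanently.
\item From that epoch on, put $d=X_i-\sigma_{i+1}z_\lambda$. If $d\notin\cN_\lambda$, the epoch is \emph{idle} and $P_i=0$. Otherwise it is \emph{active} and
\[
 P_i=tu^\lambda+Y(d-tz_\lambda),
\]
where $t$ is the largest number in $[0,\sigma_i-\sigma_{i+1}]$ with $d-tz_\lambda\in\cN_\lambda$.
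\item Halt after a wild epoch, or after $n_0$ consecutive idle epochs.
\end{enumerate}

The locking epoch is active. Once $\lambda$ is locked, all past and future plans are supported on $\cK(\lambda)$, and $X_i$ and $Z_i$ stay in $\cL_\lambda$. An active epoch ends at
\begin{equation}\label{eq:active}
 X_{i+1}=\sigma_{i+1}z_\lambda-Z_i .
\end{equation}
Idle runs have bounded length, so $|X_i|+|P_i|\le C\sigma_i$ until the policy halts. Thus Lemma~\ref{lem:account} and \eqref{eq:terminal} apply, and $\Pi\le CM_T$ on every path.

\subsection{Policy verification}

\begin{lemma}[Halting]\label{lem:halt}
For large $T$ and $1\le i\le N$, the policy halts before epoch $i$ with probability at most $\frac12e^{-h_{i-1}}\log T$.
\end{lemma}

\begin{proof}
Epoch $l$ is wild with probability at most $Ce^{-2h_l}$. Suppose that epoch $l$ is active and the next $n_0$ epochs are idle. By \eqref{eq:active}, some $v\in\cV_\lambda$ satisfies
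\[
 w_v\cdot(Z_l+\dots+Z_{l+n_0-1})>\sigma_{l+1}-\sigma_{l+n_0+1}\ge(1-\eta)\sigma_l .
\]
Condition on the history at the start of epoch $l$. The left side is a sum of at most $s_l$ bounded martingale differences. Each has conditional variance $1+o(1)$, because $\tilde x_s\ne x_s^*$ has conditional probability $o(1)$. Since $(1-\eta)(1+3\eta)\ge1+\eta$ and $\sigma_l=o(s_l)$, estimate (E1) bounds the probability by $Ce^{-(1+\eta)h_l}$. Sum over the $O(\log T)$ indices $l<i$, and use $h_l\ge h_{i-1}\ge h\psi(0)\to\infty$.
\end{proof}

\begin{lemma}[Locking]\label{lem:lock}
Let $C_1$ be large enough. Fix $\beta\in(0,1/4)$ and let $i^*$ be the first index with $s_{i^*}\le T^{1-2\beta}$. With probability $1-o(1)$, the policy either halts before epoch $i^*$ or locks $\lambda_T$ no later than epoch $i^*$.
\end{lemma}

\begin{proof}
Write $i=i^*$, $W=W_{s_i}$ and $t=T^{(1-\beta)/2}$, so that $\sigma_i=o(t)$. By Lemma~\ref{lem:early}, we may assume that $\cA_\lambda(s_i,t)$ holds with $\lambda=\lambda_T\in\Lambda^\circ$. Suppose that the policy has not halted.

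If it locked some $\lambda'$ earlier, then \eqref{eq:WX} gives $(\lambda-\lambda')\cdot W\ge-C\sigma_i$. If $\lambda'\ne\lambda$, then $\lambda'$ is an average of vertices in $\cV_\lambda$, so $(\lambda'-\lambda)\cdot W\ge ct$. These bounds are incompatible for large $T$, so $\lambda'=\lambda$.

If it has not locked, then $\lambda(X_i)=\lambda$ by Lemma~\ref{lem:reserve}(c). Fix $v\in\cV_\lambda$. Since $w_v\cdot(W-X_i)>0$, some used adjustment $k$ has $w_v\cdot g_k>0$. Every term of $w_v\cdot X_i=\sum_lY_l(X_i)\,w_v\cdot g_l$ is nonnegative. So Lemma~\ref{lem:reserve}(b) gives
\[
 w_v\cdot X_i\ge C_1\sigma_i\,w_v\cdot g_k\ge\sigma_{i+1}\,w_v\cdot z_\lambda
\]
for $C_1$ large, as there are finitely many triples $(\lambda,v,k)$. The policy therefore locks $\lambda$ at epoch $i$.
\end{proof}

\begin{lemma}[Cost of the stock]\label{lem:cost}
With probability $1-o(1)$, the policy either halts before epoch $N$ or satisfies $\Pi\le((1+3\eta)^2K_T+\eta)M_T$.
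\end{lemma}

\begin{proof}
Assume that the policy does not halt and that it locks $\lambda=\lambda_T$ by epoch $i^*\le C\beta\log T$. Call epoch $i$ \emph{calm} if $|Z_i|\le h^{-1/4}\sigma_i$. By (E1) and Markov's inequality, only $o_\Prob(\log T)$ epochs are not calm.

Suppose that epoch $i-1$ is active and calm. By \eqref{eq:active},
\[
 X_i-\sigma_{i+1}z_\lambda=(\sigma_i-\sigma_{i+1})z_\lambda-Z_{i-1}.
\]
Since $w_v\cdot z_\lambda\ge1$, the vector $C|Z_{i-1}|z_\lambda-Z_{i-1}$ lies in $\cN_\lambda$. Hence epoch $i$ is active, with $t\ge\sigma_i-\sigma_{i+1}-C|Z_{i-1}|$, and
\begin{equation}\label{eq:regular}
 P_i=(\sigma_i-\sigma_{i+1})u^\lambda+o(\sigma_i).
\end{equation}
Any $n_0$ consecutive epochs after locking contain an active one. So \eqref{eq:regular} holds whenever $i^*+n_0\le i<N$ and the preceding $n_0$ epochs are calm.

By Lemma~\ref{lem:account}, such an epoch adds to $\Pi$ at most
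\[
 (\kappa(\lambda)+o(1))\frac{(\sigma_i-\sigma_{i+1})^2}{s_i-s_{i+1}}
 =\bigl((1+3\eta)^2\kappa(\lambda)+o(1)\bigr)\,2h_i\,\frac{1-\sqrt\rho}{1+\sqrt\rho}.
\]
The last fraction equals $\tanh(\frac14\log\frac1\rho)$, which is at most $\frac14\log\frac1\rho$. The Riemann sum $\frac12\log\frac1\rho\sum_{i<N}h_i$ equals $(1+o(1))M_T$. Each remaining epoch adds at most $Ch$, for a total of $(C\beta+o_\Prob(1))M_T$. Neither the policy nor $C$ depends on $\beta$, so we may choose $\beta$ with $C\beta<\eta/2$.
\end{proof}

\subsection{The upper bound}

\begin{theorem}[Attaining a prescribed tail]\label{thm:upper}
Let $\psi$, $h$ and $M_T$ be as in \eqref{eq:MT}, and let $\eps>0$. There are policies and constants $c,C>0$ such that, for large $T$,
\begin{enumerate}[label=(\roman*)]
\item $\Prob(R_T>(K_T+\eps)M_T)\le e^{-h\psi(0)}\log T+o(1)$;
\item $\Prob(R_T>CM_TT^\tau)\le e^{-h\psi(\tau)}\log T$ for all $\tau\in[0,1/2]$;
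\item $\Prob(R_T>CM_T\sqrt T)\le e^{-cM_T}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (E2), $\sum_s\tilde\ell_s\le(1+\eta)\Pi+\eta M_T$ except with probability $e^{-cM_T}$. If the policy does not halt before epoch $N$, then \eqref{eq:terminal} gives $|X_{N+1}|=o_\Prob(M_T)$, because $\sigma_N\le C\sqrt{hM_T}$ and $h=o(M_T)$. Lemmas~\ref{lem:account}, \ref{lem:halt} and~\ref{lem:cost} now give (i) for small $\eta$.

For (ii), let $i$ be the first index with $s_i\le T^{2\tau}$, or $N$ if that is smaller. If $i\ge1$, then $h_{i-1}\ge h\psi(\tau)$. So the policy halts before epoch $i$ with probability at most $\frac12e^{-h\psi(\tau)}\log T$. We also have $s_i\le CM_TT^{2\tau}$. In the absence of such a halt, \eqref{eq:terminal} and (E1) give $|X_{N+1}|\le CM_TT^\tau$, except with probability $Ce^{-cM_T}$. Since $\Pi\le CM_T$ and $h=o(M_T)$, part (ii) follows. For $\tau=1/2$ we have $i=0$, so the halting term is absent, which gives (iii).
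\end{proof}

\section{Moments and tails}\label{sec:tails}

\subsection{The frontier}

Write $\|X\|_p=(\E X^p)^{1/p}$ for $p>0$. Let $I:(0,1/2)\to[0,\infty)$ be bounded and nondecreasing. A sequence of policies has \emph{tail profile} $I$ if
\[
 \Prob(R_T>T^\tau)\le T^{-I(\tau)+o(1)}\qquad\text{for each }\tau\in(0,1/2).
\]

\begin{theorem}[Exact frontier]\label{thm:frontier}
Let $p>0$. Every sequence of policies with tail profile $I$ satisfies
\begin{equation}\label{eq:frontier}
 \liminf_{T\to\infty}\frac{\|R_T\|_p}{(\log T)^2}\ \ge\ \|K\|_p\int_0^{1/2}\max\{I(\tau),p\tau\}\dd\tau ,
\end{equation}
and the same implication holds along any subsequence of horizons. Some sequence with tail profile $I$ attains the right side as a limit. In particular, the least value of $\|R_T\|_p$ is $(\frac p8\|K\|_p+o(1))(\log T)^2$.
\end{theorem}

\begin{proof}
Put $\bar I(\tau)=\max\{I(\tau),p\tau\}$. For the lower bound, pass to a subsequence attaining the lower limit, which we may assume is finite. By Markov's inequality this subsequence has tail profile $\bar I$. Substituting $y=T^\tau$ and using Fatou's lemma, the integral in Theorem~\ref{thm:lower} is at least $(\int_\eps^{1/2-\eps}\bar I-o(1))(\log T)^2$. Since $K_T$ is bounded and converges in law, the lower limit is at least $\|(K-\eps)_+\|_p\int_\eps^{1/2-\eps}\bar I$. Let $\eps\downarrow0$.

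For attainment, choose a continuous nondecreasing $\psi\ge\bar I+\eps$ with $\int\psi\le\int\bar I+\eps$. A short forward average of $\bar I+\eps$, extended by its supremum, will do. Apply Theorem~\ref{thm:upper} with $h=\log T$. By (ii) and uniform continuity, $\Prob(R_T>T^\tau)\le T^{-I(\tau)}$ for all $\tau\in[\eps,1/2)$ once $T$ is large.

Let $X=R_T/(CM_T)$. By (ii), $\Prob(X>x)\le T^{-\eps}x^{-p}\log T$ for $1\le x\le\sqrt T$. Together with (iii) and $R_T=O(T)$, this gives
\[
 \E[X^p;X>1]\le T^{-\eps}(1+p\log T)\log T+O(T^pe^{-cM_T})\to0 .
\]
Part (i) now gives $\|R_T\|_p\le(\|K+\eps\|_p+o(1))M_T$. Let $\eps$ tend to zero sufficiently slowly with $T$.
\end{proof}

Let $r_T^\star$ be the least expected regret. By Theorem~\ref{thm:frontier} with $p=1$ and $I=0$, it equals $(\frac18\E K+o(1))(\log T)^2$.

\begin{corollary}[Optimal policies have Cauchy tails]\label{cor:cauchy}
Suppose that the instance is critical.
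\begin{enumerate}[label=(\alph*)]
\item If $\E R_T=(1+o(1))r_T^\star$, then
\[
 \Prob(R_T>T^\tau)=T^{-\tau+o(1)}\qquad\text{for every }\tau\in(0,1/2).
\]
In particular $\Var R_T\ge T^{1/2-o(1)}$.
\item Let $p\ge1$. If $\E R_T^p\le T^{o(1)}$, then $\E R_T\ge(p-o(1))r_T^\star$. Some policies have $\E R_T=(p+o(1))r_T^\star$ and $\|R_T\|_p=O((\log T)^2)$.
\item If $\E R_T=O((\log T)^2)$, then there are $p,c>0$ with $\E R_T^p\ge T^c$ for all large $T$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bound in (a) is Markov's inequality. Suppose that $\Prob(R_T>T^{\tau_0})\le T^{-\tau_0-\beta}$ along a subsequence, for some $\beta>0$. That subsequence has tail profile $I(\tau)=(\tau_0+\beta)\1\{\tau\ge\tau_0\}$. Then $\int_0^{1/2}\max\{I(\tau),\tau\}\dd\tau>1/8$, and \eqref{eq:frontier} contradicts optimality. The variance bound follows from $\E R_T^2\ge T^{2\tau}\Prob(R_T>T^\tau)$ as $\tau\uparrow1/2$.

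In (b), the moment bound implies tail profile $I(\tau)=p\tau$, and we apply \eqref{eq:frontier} to the mean. The policies constructed above for $\bar I(\tau)=p\tau$ satisfy both stated upper bounds.

For (c), take $p>\limsup\E R_T/r_T^\star$. If $\E R_T^p\le T^{o(1)}$ along a subsequence, the argument for (b) gives a contradiction.
\end{proof}

\subsection{Exponential tails}

High-probability guarantees often take the form $R_T\le B\log^a(2/\delta)$ with probability $1-\delta$, for one policy and all $\delta$. For $a\ge1$, let $B_T(a)$ be the infimum of the $B$ for which some policy satisfies
\begin{equation}\label{eq:psi}
 \Prob(R_T>Bx^a)\le2e^{-x}\qquad\text{for all }x\ge0 .
\end{equation}
If the fluid price is unique, then $B_T(a)=O(\log T)$ by Proposition~\ref{prop:unique}. The lower bound for critical instances uses the certificate at a single scale.

\begin{lemma}[Single-scale alternative]\label{lem:single}
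Suppose that the instance is critical. Let $h\to\infty$ with $h=o(\sqrt T)$. For large $T$, every policy satisfies
\[
 \Prob(R_T\ge ch)\ge c\qquad\text{or}\qquad\Prob(R_T\ge c\sqrt T)\ge e^{-3h}.
\]
\end{lemma}

\begin{proof}
Fix $\lambda\in\Lambda^\circ$ with $\kappa(\lambda)>0$, and let $s=\lfloor T/h\rfloor$. By (E1), there is $C'$ with $\Prob(|S_s|>C'\sqrt T)\le e^{-4h}$ for large $T$. By Lemma~\ref{lem:early}, for a large constant $t_0$, the event $\cA=\cA_\lambda(s,t_0\sqrt T)$ has probability at least $c$, and $\lambda_T=\lambda$ on $\cA\cap\{|S_s|\le C'\sqrt T\}$. After reducing $c$, one of two cases holds.

\emph{Case 1: $\Prob(\cA,\ w_v\cdot d_s<\sqrt T)\ge c$ for some $v\in\cV_\lambda$.} The event $w_v\cdot S_s\ge2\sqrt T$ is independent of $\cF_s$ and has probability $e^{-(2+o(1))h}$ by (E3). When both events occur, Lemma~\ref{lem:short} gives $L(\lambda)\ge c\sqrt T$. Remove the events $|S_s|>C'\sqrt T$ and $\Gamma>c\sqrt T/2$, whose probabilities total at most $e^{-4h}+Ce^{-c'\sqrt T}$. The second alternative follows.

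\emph{Case 2: $\Prob(\cA,\ w_v\cdot d_s\ge\sqrt T\text{ for all }v\in\cV_\lambda)\ge c$.} Apply Proposition~\ref{prop:cert} with the single weight $\nu_s=\sqrt T/s\to0$ and $M=T/s\sim h$. Since $\nu_s|S_s|=o_\Prob(h)$, on this event $L(\lambda)\ge2\kappa(\lambda)M-\kappa(\lambda)M-o_\Prob(h)$. Lemma~\ref{lem:gap} gives the first alternative.
\end{proof}

\begin{theorem}[Light tails cost a power of $T$]\label{thm:exp}
For every critical instance and every $a\ge1$,
\[
 B_T(a)=\Theta\bigl(T^{1/(2a+2)}\bigr).
\]
In particular, the best scale of an exponential tail is $\Theta(T^{1/4})$.
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:psi} holds, and apply Lemma~\ref{lem:single} with $h=T^{1/(2a+2)}$. The first alternative forces $B\ge ch$. The second forces $B(4h)^a\ge c\sqrt T=ch^{a+1}$, which gives the same order.

For the upper bound put $B=T^{1/(2a+2)}$. Use the reserve rule in every epoch $i<N$, without locking, with
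\[
 s_i=\lfloor2^{-i}T\rfloor,\qquad h_i=(s_i/B^2)^{1/(2a-1)},\qquad\sigma_i=\sqrt{s_ih_i}=Bh_i^a ,
\]
where $N$ is the last index with $s_N\ge B^2$. The $h_i$ decrease geometrically to $h_N\in[1,C]$, and $\sigma_i/s_i\le1/B$. So Lemmas~\ref{lem:account} and~\ref{lem:reserve} apply.

Fix $x\ge1$. Let $i$ be the first index with $h_i\le x$, or $N$ if there is none, so that $h_i\le Cx$. A wild epoch precedes $i$ with probability at most $\sum_{l<i}Ce^{-h_l}\le Ce^{-x}$. By \eqref{eq:terminal} and (E1), except with probability $Ce^{-x}$,
\[
 |X_{N+1}|\le C\sigma_i+C\sqrt{s_ix}\le CBx^a
 \qquad\text{and}\qquad \max_s|W_s|\le C\sqrt{Tx}.
\]
By Lemma~\ref{lem:reserve}(c), $P_l\ne0$ requires $\sigma_l\le C|W_{s_l}|$. On the event above this means
\[
 h_l\le C(\sqrt{Tx}/B)^{1/a}=CBx^{1/(2a)} .
\]
Each such epoch adds at most $Ch_l$ to $\Pi$, so $\Pi\le CBx^{1/(2a)}$. Lemma~\ref{lem:account} and (E2) give $\Prob(R_T>CBx^a)\le Ce^{-x}$. Since \eqref{eq:psi} is trivial for $x\le\log2$, rescaling $x$ by a constant proves it with $B$ replaced by $CB$.
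\end{proof}

\section{Conclusion}

In a critical network, the log-squared regret is the cost of the safety stock that limits the tail. The optimal policy holds only enough stock to match Markov's inequality at each scale, and Theorem~\ref{thm:frontier} gives the exact cost of holding more. Degeneracy therefore costs a logarithmic factor in the mean but a power of $T$ in an exponential tail bound.

The results concern a fixed, known instance with capacity $Tb$, and the constants are not uniform in $b$. When $\Lambda$ has several points but $K\equiv0$, Theorem~\ref{thm:frontier} gives optimal regret $o((\log T)^2)$ without identifying its order. The tail frontier for the vanishing densities of \citet{BKK} and \citet{Zhang} is also not covered here.

\appendix

\section{Standard estimates}\label{app:standard}

\begin{enumerate}[label=(E\arabic*),leftmargin=3em]
\item If a martingale starts at zero, has increments bounded by $L$ in absolute value, and has predictable quadratic variation at most $v$, then its maximum exceeds $x$ with probability at most $\exp(-x^2/(2v+2Lx))$ \citep{Freedman}. For $s$ bounded martingale differences in $\R^m$, it follows that some partial sum has norm above $x$ with probability at most $Ce^{-cx^2/s}$.
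\item Let $\Pi$ be the sum of the conditional means of adapted variables $\ell_s\in[0,L]$. For $\eta\in(0,1]$,
\[
 \Prob\Bigl(\sum_s\ell_s>(1+\eta)\Pi+x\Bigr)\le e^{-\eta x/L}.
\]
Indeed, $e^y\le1+(1+\eta)y$ on $[0,\eta]$, so $\exp\{\frac\eta L(\sum_s\ell_s-(1+\eta)\Pi)\}$ has mean at most one.
\item A sum of $s$ bounded i.i.d.\ variables with mean zero and variance one is at least $x\sqrt s$ with probability $\exp(-(1+o(1))x^2/2)$, whenever $x\to\infty$ and $x/\sqrt s\to0$ \citep[Section~3.7]{DZ}.
\item The empirical distribution function of $T$ i.i.d.\ real variables is uniformly within $\sqrt{z/T}$ of the true one with probability at least $1-2e^{-2z}$ \citep{Massart}.
\item For $\nu_s\ge0$, we have $\sum_{t\ge1}(\sum_{s\ge t}\nu_s)^2\le4\sum_{s\ge1}(s\nu_s)^2$. This is the dual form of Hardy's inequality \citep[Chapter~IX]{HLP}.
\end{enumerate}

\section{A unique fluid price}\label{app:unique}

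For comparison with Theorem~\ref{thm:exp}, we show that re-solving without reserves has an exponential tail when there is only one price.

\begin{proposition}\label{prop:unique}
If $\Lambda$ is a single point, some policy satisfies $\Prob(R_T>C(\log T+x))\le2e^{-x}$ for all $x\ge0$ and $T\ge2$.
\end{proposition}

\begin{proof}
Take $s_i=\lfloor2^{-i}T\rfloor$ down to $s_N=1$. For $i<N$, use $P_i=Y(X_i)$ as long as $|X_i|\le cs_i$, where $c$ is small enough for the rules to be defined. Use zero plans from the first violation on. By Lemma~\ref{lem:select}(a), every used adjustment is tight at the unique price.

Put $\Psi=\sum_{i<N}|Z_i|^2/s_i$. Up to the first violation we have $X_i=-Z_{i-1}$, so $\Pi\le C\Psi$. A first violation at epoch $i$ gives
\[
 |X_{N+1}|\le|X_i|+Cs_i\le C|X_i|^2/s_i\le C\Psi .
\]
Without a violation, $|X_{N+1}|\le C$. By (E1), applied conditionally in each epoch, $\E e^{c\Psi}\le2^N\le T$ for small $c$. Markov's inequality, (E2) and Lemma~\ref{lem:account} complete the proof.
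\end{proof}

\end{document}
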